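\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}
\title{On Faber's theorem for the second barycentric formula with real weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no sequence of second barycentric formulas with nodes in $[-1,1]$ and real
weights converges uniformly for all continuous functions. Among those which reproduce
polynomials of degree $d$, with any number of nodes, the least Lebesgue constant is
$\frac{2}{\pi}(\log d+\gamma+\log\frac{4}{\pi})+o(1)$. For the periodic cosecant formula we
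find the exact minimum, which only equispaced trigonometric interpolation attains. Thus
accuracy forces a logarithmic factor in the worst-case backward error caused by errors in
the weights.
\end{abstract}

\section{Introduction}

The subject of this article is the second barycentric formula
\begin{equation}\label{bary}
\I[f](t):=\left.\sum_{k=0}^n\frac{w_kf(x_k)}{t-x_k}\right/\sum_{k=0}^n\frac{w_k}{t-x_k},
\end{equation}
with nodes $-1\le x_0<\dots<x_n\le1$ and nonzero real weights $w_k$. It includes polynomial
interpolation, the interpolants in \cite{Berrut} and \cite{FH}, and interpolation by rational
functions with a prescribed real denominator of degree at most $n$.

Mascarenhas and Camargo \cite{MC} divide the use of \eqref{bary} into the choice of nodes and
weights (Step I), their rounding (Step II) and the numerical evaluation (Step III). Building
on \cite{Higham}, they bound the backward error in the last two steps by roughly $1+\Lambda$
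times the size of the perturbations, where $\Lambda$ is the Lebesgue constant. In their
examples $\Lambda$ grows like $\log n$, and this logarithm separates their upper and lower
bounds. Step I, however, leaves us a great deal of freedom, and we ask:
\begin{quote}
Can one remove the logarithm, without giving up accuracy, by using more nodes and better
weights in Step I?
\end{quote}
Counting nodes does not settle the question, because for every $n$ there are formulas with
$\Lambda\le2$ (see Section \ref{sec_lebesgue}). Neither does the general theory of linear
interpolation: piecewise linear interpolation has norm one, and there are uniformly bounded
interpolation operators which reproduce trigonometric polynomials of growing degree
\cite{Szabados}.

Our answer is no. If \eqref{bary} has error $E$ on the unit ball of $C^r[-1,1]$, then
$\Lambda\ge\frac{2}{\pi r}\log\frac1E-C_r$, where $C_r$ depends only on $r$, and the factor
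$\frac{2}{\pi r}$ is sharp. If it reproduces polynomials of degree $d$, then all the
additional nodes and weights gain only $o(1)$ over the best polynomial interpolation at $d+1$
nodes. In the periodic case they gain nothing at all.

For polynomial interpolation such bounds have a long history. Faber \cite{Faber} proved that
$\Lambda$ grows at least logarithmically, Erd\H{o}s \cite{Erdos} obtained
$\frac2\pi\log n-O(1)$, and V\'ertesi \cite{Vertesi} found the constant term. De Boor and
Pinkus \cite{BP} proved that equispaced nodes are optimal for trigonometric interpolation.
Recently Tao \cite{Tao}, answering questions of Erd\H{o}s and Tur\'an, showed that on each
fixed subinterval the Lebesgue function has maximum at least $\frac2\pi\log n-O(1)$ and mean
at least $(\frac4{\pi^2}-o(1))\log n$. These lower bounds are the cases of our theorems in
which the number of nodes is the least one compatible with the degree, and our proofs do not
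use them.

For rational formulas, \cite{BDH} and \cite{BDHK} give logarithmic lower bounds for particular
weights at equispaced nodes, \cite{ZX} gives exponential lower bounds when the limit
potential of the nodes and poles is not constant, and \cite{KL} gives upper bounds for
prescribed poles. Berrut and Mittelmann \cite{BM} minimize $\Lambda$ over the weights
numerically. We know of no earlier logarithmic lower bound which covers all nodes and weights.

Section \ref{sec_lebesgue} states the three main theorems and derives the analogue of Faber's
theorem. Section \ref{sec_backward} translates them into statements about the backward error.
Section \ref{sec_proofs} studies the denominator of \eqref{bary} in the upper half plane and
proves the theorems.

\section{Lower bounds on the Lebesgue constant}\label{sec_lebesgue}

We write
\[
D(z):=\sum_{k=0}^n\frac{w_k}{z-x_k},\qquad
S(t):=\sum_{k=0}^n\frac{|w_k|}{|t-x_k|},\qquad
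L(t):=\frac{S(t)}{|D(t)|},
\]
with the conventions $|D(x_k)|=\infty$ and $L(x_k)=1$. The letter $J$ denotes a closed
subinterval of $[-1,1]$ of length $|J|>0$. We assume that
\begin{equation}\label{nopoles}
D\ \text{has no zeros in}\ J,
\end{equation}
since otherwise the Lebesgue function $L$ is neither bounded nor integrable on $J$. The
Lebesgue constant $\Lambda_J:=\max_JL$ is the norm of $\I:C[-1,1]\to C(J)$.

We measure accuracy in two ways. The formula is {\it exact for degree $d$} if $\I[p]=p$ for
all polynomials $p$ of degree at most $d$, and its error on smooth functions is
\[
E_r(J):=\sup\Big\{\max_J|f-\I[f]|\ :\ f\in C^r[-1,1],\ \
\max_{0\le j\le r}\|f^{(j)}\|_\infty\le1\Big\}.
\]

Some hypothesis of accuracy is necessary. Take $x_k=16^{k-n}$ and $w_k=(-4)^k$. For
$x_j<t<x_{j+1}$, the terms $j$ and $j+1$ of $D(t)$ have the same sign, and the moduli of the
terms shrink at least fourfold at each step away from these two. Hence
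$L\le(1+\frac13)/(1-\frac13)=2$ on $[x_0,x_n]$, for every $n$. Accordingly, the number of
nodes does not appear in our first theorem.

\begin{theorem}\label{thm_main}
Assume \eqref{nopoles} and let $h$ be either of the following numbers:
\begin{itemize}
\item[(a)] $h=5rE_r(J)^{1/r}$, for an integer $r\ge1$;
\item[(b)] $h=3/d$, provided that \eqref{bary} is exact for degree $d\ge1$.
\end{itemize}
Then
\begin{equation}\label{bound_max}
\Lambda_J\ge\frac2\pi\log\frac{|J|}h-4.
\end{equation}
Moreover, for each $0<c<4/\pi^2$ there exists $R$, depending only on $c$, such that
\begin{equation}\label{bound_mean}
\frac1{|J|}\int_JL(t)\dd t\ge c\log\frac{|J|}h\qquad\text{whenever}\quad\frac{|J|}h\ge R.
\end{equation}
\end{theorem}

The constants $2/\pi$ and $4/\pi^2$ are sharp in both cases. Indeed, for polynomial
interpolation at the $n+1$ zeros of a Chebyshev polynomial and $J=[-1,1]$, the maximum and the
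mean of $L$ are $\frac2\pi\log n+O(1)$ and $\frac4{\pi^2}\log n+O(1)$ (see \cite{Brutman} and
\cite[Section 1.3]{Tao}), while $d=n$ and, by Jackson's theorem, $E_r(J)=O(n^{-r}\log n)$.

On the whole interval we can also find the constant term. Below, $\gamma$ is Euler's constant.

\begin{theorem}\label{thm_sharp}
Let $\Lambda^*_d$ be the infimum of $\Lambda_{[-1,1]}$ over all $n$, all nodes in $[-1,1]$ and
all real weights for which \eqref{bary} is exact for degree $d$. Then, as $d\to\infty$,
\[
\Lambda^*_d=\frac2\pi\Big(\log d+\gamma+\log\frac4\pi\Big)+o(1).
\]
\end{theorem}

For $2\pi$-periodic functions and nodes $\theta_0<\dots<\theta_n<\theta_0+2\pi$, the
counterpart of \eqref{bary} under the substitution $t=\tan(\theta/2)$ is the cosecant formula
\begin{equation}\label{trig}
\I[f](\theta):=\left.\sum_{k=0}^n\frac{w_kf(\theta_k)}{\sin\frac{\theta-\theta_k}2}\right/
\sum_{k=0}^n\frac{w_k}{\sin\frac{\theta-\theta_k}2}.
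\end{equation}
With $N=2m+1$ equispaced nodes and $w_k=(-1)^k$ this is trigonometric interpolation of degree
$m$ \cite{Berrut}, and its Lebesgue constant is \cite{CR}
\[
\lambda_N:=\frac1N\sum_{k=0}^{N-1}\csc\frac{(2k+1)\pi}{2N}.
\]

\begin{theorem}\label{thm_trig}
Suppose that the weights in \eqref{trig} are real and nonzero, that its denominator has no
real zeros, and that it reproduces the trigonometric polynomials of degree at most $m$. Then
its Lebesgue constant is at least $\lambda_{2m+1}$, whatever the number of nodes. Equality
holds if and only if \eqref{trig} is trigonometric interpolation at $2m+1$ equispaced nodes.
\end{theorem}

We make no claim about complex weights, or about the cotangent formula used with an even
number of periodic nodes. Theorem \ref{thm_main} yields the result in our title:

\begin{corollary}\label{cor_faber}
Let $\I_1,\I_2,\dots$ be formulas of the form \eqref{bary} which satisfy \eqref{nopoles} on a
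fixed interval $J$. If $\I_j[p]\to p$ uniformly on $J$ for every polynomial $p$, then their
Lebesgue constants on $J$ tend to infinity, and $\sup_j\max_J|\I_j[f]|=\infty$ for some
$f\in C[-1,1]$. In particular, no such sequence satisfies $\I_j[f]\to f$ uniformly on $J$ for
all $f\in C[-1,1]$.
\end{corollary}

\pf{Corollary \ref{cor_faber}}
Suppose that $\Lambda_J\le C$ along a subsequence, and let $\delta>0$. By the theorems of
Arzel\`a--Ascoli and Weierstrass, there are finitely many polynomials such that each function
in the definition of $E_1(J)$ is uniformly within $\delta$ of one of them. Hence
$\limsup E_1(J)\le(1+C)\delta$ along the subsequence. Thus $E_1(J)\to0$, which contradicts
\eqref{bound_max}. The uniform boundedness principle now provides $f$. \qed

\section{Lower bounds on the backward error}\label{sec_backward}

As in \cite{MC}, we describe perturbed weights by $\hat w_k=w_k/(1+\zeta_k)$, and we call the
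corresponding formula $\hat\I$. Keeping the nodes and the point $t$ fixed, the backward error
for the data $f$ is the least $\beta$ such that $\hat\I[f](t)=\I[\tilde f](t)$ for some
$\tilde f$ with $|\tilde f(x_k)-f(x_k)|\le\beta|f(x_k)|$ for all $k$. Let $\beta(t,\zeta)$ be
its supremum over all data and all perturbations with $|\zeta_k|\le\zeta$. The computation
behind Theorem 3 of \cite{MC}, done with attention to signs, gives this number exactly.

\begin{proposition}\label{prop_backward}
If $1<L(t)<1/\zeta$ then
$\displaystyle\ \beta(t,\zeta)=\frac{(1+L(t))\,\zeta}{1-L(t)\,\zeta}$.
\end{proposition}

\pf{Proposition \ref{prop_backward}}
Write $L=L(t)$ and $\ell_k=w_k/((t-x_k)D(t))$. The perturbation multiplies $\ell_k$ by
\[
1+\beta_k=\frac1{(1+\zeta_k)A},\qquad\text{where}\qquad A:=\sum_j\frac{\ell_j}{1+\zeta_j}.
\]
The backward error is therefore at most $\max|\beta_k|$, and it equals $|\beta_k|$ when the
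data is the $k$th unit vector. The positive $\ell_j$ add up to $(L+1)/2$ and the negative ones
to $-(L-1)/2$, so that
\[
\frac{1-L\zeta}{1-\zeta^2}\le A\le\frac{1+L\zeta}{1-\zeta^2}
\qquad\text{and}\qquad
-\frac{(1+L)\zeta}{1+L\zeta}\le\beta_k\le\frac{(1+L)\zeta}{1-L\zeta}.
\]
The last inequality is an equality when $\zeta_j=\zeta\operatorname{sign}\ell_j$ for all $j$
and $\ell_k<0$. Such a $k$ exists because $L>1$. \qed

\medskip
Proposition \ref{prop_backward} bears on the question in the introduction as follows.
\begin{enumerate}
\item[(i)] If $1<\Lambda_J<1/\zeta$ and $h$ is as in Theorem \ref{thm_main}, then
$\beta(t,\zeta)\ge(\frac2\pi\log\frac{|J|}h-3)\,\zeta$ for some $t\in J$. Accuracy in Step I
thus forces a logarithmic amplification of the worst errors in Step II.
\item[(ii)] The $d+1$ Chebyshev points of the second kind with Salzer's weights have
$\Lambda=\frac2\pi(\log d+\gamma+\log\frac8\pi)+o(1)$ \cite{Brutman}. By Theorem
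\ref{thm_sharp}, no formula exact for degree $d$ lowers their amplification factor $1+\Lambda$
by more than $\frac2\pi\log2+o(1)$, which is about $0.44$.
\item[(iii)] These statements concern the worst perturbation of a given size. The rounding
errors in a particular computation may be kinder, as they are in the tables of \cite{MC}.
\end{enumerate}

\section{The denominator in the upper half plane}\label{sec_proofs}

In this section $z=t+iy$ with $y>0$. We denote the Poisson kernel by
$P_y(s):=y/(\pi(s^2+y^2))$ and the harmonic measure of $B\subset\mathbb R$ by
$\omega(z,B):=\int_BP_y(t-\xi)\dd\xi$. When $B$ is an interval, $\pi\omega(z,B)$ is the angle
under which it is seen from $z$.

By a {\it Herglotz function} we mean a meromorphic function on $\mathbb C$ which is real on
$\mathbb R$, apart from its poles, and is either constant or maps the upper half plane into
itself. A nonconstant Herglotz function $F$ satisfies
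\begin{equation}\label{boole}
\omega\big(z,\{\xi\in\mathbb R:F(\xi)\in B\}\big)=\omega(F(z),B)
\end{equation}
for every interval $B$, because both sides are bounded harmonic functions of $z$ with the same
boundary values outside a countable set. This is a classical form of Boole's identity; see
\cite{Letac}.

Splitting the weights by sign, we get $D=F-G$ for the Herglotz functions
\[
F(z):=\sum_{w_k<0}\frac{|w_k|}{x_k-z}\qquad\text{and}\qquad
G(z):=\sum_{w_k>0}\frac{|w_k|}{x_k-z}.
\]
For any difference $D=F-G$ of Herglotz functions we define
\[
u:=\im F+\im G\qquad\text{and}\qquad M:=|F-\overline G|=\sqrt{u^2+(\re D)^2}.
\]
In the case of \eqref{bary},
\begin{equation}\label{vertical}
u(t+iy)=\sum_k\frac{|w_k|\,y}{(t-x_k)^2+y^2}\qquad\text{and}\qquad
S(t)=\frac2\pi\int_0^\infty u(t+iy)\frac{\dd y}y .
\end{equation}

The plan is this. A lower bound for $|D|$ on the real line gives a lower bound for $M$.
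Accuracy makes $D$ small off the real line, so that $u$ is close to $M$. We then use
\eqref{vertical} where $|D|$ is smallest, which corresponds to the classical choice of the
point where the node polynomial is largest. The first lemma is a version for harmonic measure
of Loomis's argument \cite{Loomis} for the weak type of the Hilbert transform.

\begin{lemma}\label{lem_weak}
Let $D=F-G$ be a difference of Herglotz functions and $\lambda>0$. If $|D|\ge\lambda$ on
$\mathbb R$ then $M(z)\ge\lambda$. If $|D|\ge\lambda$ on $[t-s,t+s]$, with $s>0$, then
\begin{equation}\label{window}
M(t+iy)\ge\lambda\,\frac{\sqrt{s^2+y^2}-y}{s}\ge\lambda\Big(1-\frac ys\Big).
\end{equation}
\end{lemma}

\pf{Lemma \ref{lem_weak}}
We show that
\begin{equation}\label{weak}
\omega\big(z,\{|D|\ge\lambda\}\big)\le\frac4\pi\arctan\frac{M(z)}\lambda .
\end{equation}
Adding $\delta z$ to both $F$ and $G$ and letting $\delta\downarrow0$ at the end, we may assume
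that neither is constant. We may also assume that $M:=M(z)<\lambda$. The points $z_1:=F(z)$
and $z_2:=\overline{G(z)}$ lie on opposite sides of the real axis, at distance $M$ from each
other. The open disc with center $(z_1+z_2)/2$ and diameter $\lambda$ contains both, and it
meets the real axis in an interval $B=(p,q)$ of length at most $\lambda$.

From a point of the bounding circle, the segment $z_1z_2$ is seen under an acute angle with
tangent $2\lambda M|\sin\phi|/(\lambda^2-M^2)$, where $\phi$ is the angle between the segment
and the radius to that point. This acute angle is at most $\psi:=2\arctan(M/\lambda)$. The
quadrilateral $z_1\,p\,z_2\,q$ is convex, since its diagonals cross, and its angles at $p$ and
$q$ are at most $\psi$. Its other two angles therefore satisfy
\[
\pi\omega(F(z),B)+\pi\omega(G(z),B)\ge2\pi-2\psi .
\]
By \eqref{boole}, the set where $F\notin B$ or $G\notin B$ has harmonic measure at most
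$2\psi/\pi$. Outside this set $|D|<\lambda$, and \eqref{weak} follows. The two claims result
from \eqref{weak}, $\omega(z,\mathbb R)=1$ and $\omega(z,[t-s,t+s])=\frac2\pi\arctan(s/y)$.
\qed

\medskip
In the next lemma $D(z)=\sum w_k/(z-x_k)$ and $u$ is given by \eqref{vertical}, but the real
numbers $x_k$ need not be distinct.

\begin{lemma}\label{lem_poly}
Let $T$ be a real polynomial with $|T(x_k)|\le1$ for all $k$, and let $g(\xi)$ be the quotient
in the division of $T(\xi)$ by $(\xi-t)^2+y^2$. If $\sum w_kg(x_k)=0$ then
\[
\big|\im\big(T(z)D(z)\big)\big|\le u(z),
\]
and equality requires $|T(x_k)|=1$ for all $k$.
\end{lemma}

\pf{Lemma \ref{lem_poly}}
The remainder $Q$ is real, has degree at most one, and $Q(z)=T(z)$. For real $\xi$ the
quotient $(Q(z)-Q(\xi))/(z-\xi)$ is real, and so
\[
\im\frac{T(z)}{z-\xi}=\im\frac{Q(\xi)}{z-\xi}=y\,g(\xi)-\frac{y\,T(\xi)}{|z-\xi|^2}.
\]
Therefore $\im(T(z)D(z))=-\sum w_kT(x_k)\,y/|z-x_k|^2$. \qed

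\medskip
These two lemmas suffice for the periodic case. We denote the Chebyshev polynomials by $T_N$,
and recall that $T_N(i\sinh y)$ equals $\pm i\sinh Ny$ for odd $N$ and $\pm\cosh Ny$ for even
$N$.

\pf{Theorem \ref{thm_trig}}
In this proof $N:=2m+1$, $x_k:=\theta_k/2$ and $D(z):=\sum w_k/\sin(z-x_k)$. The periodic
function $|D|$ attains a positive minimum over $\mathbb R$ at a point $t^*$, and we scale the
weights so that $|D(t^*)|=1$. The numbers $\xi_k:=\sin(t^*-x_k)$ are not zero, and the Lebesgue
function at $\theta=2t^*$ is $L^*=\sum|w_k|/|\xi_k|$.

The Herglotz functions $\frac12\tan\frac z2$ and $-\frac12\cot\frac z2$ have difference
$1/\sin z$ and sum $-\cot z$. Hence $D=F-G$ for Herglotz functions with
$F+G=-\sum|w_k|\cot(z-x_k)$. At $z=t^*+iy$, with $\eta:=\sinh y$, we get
\[
u=\cosh y\sum_k\frac{|w_k|\,\eta}{\xi_k^2+\eta^2}\qquad\text{and}\qquad
\re D=\cosh y\sum_k\frac{w_k\,\xi_k}{\xi_k^2+\eta^2}.
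\]
Integrating the first expression gives
\begin{equation}\label{vertical_trig}
\sum_k\frac{|w_k|}{|\xi_k|}=\frac2\pi\int_0^\infty\frac{u(t^*+iy)}{\sinh y}\dd y .
\end{equation}

For $1\le j\le m$, the function $\sin^{2j}(t^*-\theta/2)$ is a trigonometric polynomial of
degree $j$ which vanishes at $\theta=2t^*$. Since it is reproduced, $\sum w_k\xi_k^{2j-1}=0$.
The quotient of $T_N(\xi)$ by $\xi^2+\eta^2$ is a linear combination of these powers
$\xi^{2j-1}$. We can thus apply Lemma \ref{lem_poly} to the points $\xi_k$, the polynomial
$T_N$ and the argument $i\eta$, and we obtain $|\re D|\le u/\sinh Ny$ at $t^*+iy$. Together
with Lemma \ref{lem_weak}, this yields
\begin{equation}\label{chain}
1\le M(t^*+iy)\le u(t^*+iy)\coth Ny ,
\end{equation}
and \eqref{vertical_trig} leads to
\[
L^*\ge\frac2\pi\int_0^\infty\frac{\tanh Ny}{\sinh y}\dd y=\lambda_N .
\]
To verify the last equality, use \eqref{vertical_trig} with the $N$ points
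$x_k=t^*+(2k+1)\pi/(2N)$ and $|w_k|=1/N$. For them $F+G=\tan N(z-t^*)$, and so
$u(t^*+iy)=\tanh Ny$.

If the Lebesgue constant equals $\lambda_N$, then \eqref{chain} consists of equalities for all
$y$, and Lemma \ref{lem_poly} shows that $|\sin N(t^*-x_k)|=|T_N(\xi_k)|=1$ for all $k$. The
nodes $\theta_k$ then belong to a set of $N$ equispaced points modulo $2\pi$. They fill this
set, because the formula reproduces a space of dimension $N$. Every data vector at these
points comes from a trigonometric polynomial of degree at most $m$, so \eqref{trig} is
trigonometric interpolation. The converse was recalled before the theorem. \qed

\subsection{Formulas on an interval}

We return to \eqref{bary}. Both notions of accuracy enter the proofs through one inequality.

\begin{lemma}\label{lem_resolution}
For $J$ and $h$ as in Theorem \ref{thm_main},
\begin{equation}\label{resolution}
|D(t+iy)|\le\frac hy\,u(t+iy)\qquad\text{whenever}\quad y\ge h\ \text{ and }\ [t-y,t+y]\subset J .
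\end{equation}
\end{lemma}

\pf{Lemma \ref{lem_resolution}}
In case (a), let $f(\xi):=1/(z-\xi)$. Partial fractions give
\[
f(\xi)-\I[f](\xi)=\frac{D(z)}{(z-\xi)D(\xi)} .
\]
Since $y\le1$, the derivatives of $f$ of order at most $r$ are bounded by $r!/y^{r+1}$.
Considering the real functions $\re(e^{i\phi}f)$, we see that the left side has modulus at
most $E_r(J)\,r!/y^{r+1}$ on $J$. Let $\xi$ minimize $|D|$ on $[t-y,t+y]$. Then
$|z-\xi|\le\sqrt2\,y$, and \eqref{window} with $s=y$ gives $|D(\xi)|\le(1+\sqrt2)M(z)$. Thus
\[
\frac{|D(z)|}{M(z)}\le(2+\sqrt2)\,\frac{r!}{(5r)^r}\Big(\frac hy\Big)^r
\le\frac{h}{\sqrt2\,y}\le\frac1{\sqrt2}.
\]
It follows that $u(z)\ge M(z)/\sqrt2$, and then \eqref{resolution} holds.

In case (b), fix $t'\in J$ which is not a node. Evaluating at $t'$ the interpolant of
$(\xi-t')g(\xi)$, we find that
\begin{equation}\label{moments}
\sum_kw_kg(x_k)=0\qquad\text{for all polynomials } g\text{ of degree less than } d .
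\end{equation}
Lemma \ref{lem_poly} then applies to $T(\xi)=T_N((\xi-t)/2)$ for $N=d$ and $N=d+1$. One of the
two values $T(z)$ is real and the other is imaginary, and both have modulus at least
$\sinh(d\operatorname{arsinh}(y/2))\ge yd/2$. Hence $|\re D|$ and $|\im D|$ are at most
$2u/(yd)$, and \eqref{resolution} holds because $2\sqrt2<3$. \qed

\medskip
The minimum of $|D|$ on an interval may lie at an endpoint, where \eqref{window} is of no use.
We avoid this by minimizing $|D|/\rho$ for a concave function $\rho$. The next lemma allows
arbitrary real nodes.

\begin{lemma}\label{lem_concave}
Assume \eqref{nopoles} and \eqref{resolution} with $J=[-1,1]$ and $0<h\le1/8$. Let $\rho$ be
continuous and concave on $J$, with $\rho(\pm1)=0$ and $\rho(0)=1$. Then $|D|/\rho$ attains a
positive minimum at a point $t^*\in(-1,1)$ which is not a node. Scale the weights so that this
minimum is $1$. For $|t|<1$ and $a:=1-|t|$,
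\begin{align}
M(t+iy)&\ge\rho(t)\big(1-\sqrt{y/a}\big)^2&&\text{if }0<y\le a,\label{lower_m}\\
u(t+iy)&\ge\rho(t)\Big(\big(1-\sqrt{y/a}\big)^2-\frac{h^2}{2y^2}\Big)&&\text{if }h\le y\le a.
\label{lower_u}
\end{align}
Moreover,
\begin{equation}\label{lower_l}
\frac\pi2L(t^*)\ge\log\frac{1-|t^*|}h-\frac{13}4+\frac1{25\rho(t^*)} .
\end{equation}
\end{lemma}

\pf{Lemma \ref{lem_concave}}
The minimum exists because $|D|/\rho$ is positive and tends to infinity at $\pm1$ and at the
nodes. By concavity, $|D|\ge\rho\ge\rho(t)(1-s/a)$ on $[t-s,t+s]$ for $0<s\le a$. Taking
$s=\sqrt{ay}$ in \eqref{window} gives \eqref{lower_m}. By \eqref{resolution},
$u\ge M(1+h^2/y^2)^{-1/2}\ge M(1-h^2/(2y^2))$, and \eqref{lower_u} follows.

Now let $a=1-|t^*|$. Integrating \eqref{lower_u} over $[h,a]$, we get
\begin{equation}\label{low_part}
\frac1{\rho(t^*)}\int_0^1u(t^*+iy)\frac{\dd y}y\ge\log\frac ah-3-\frac14 ,
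\end{equation}
and this also holds when $a<h$, since the right side is then negative.

It remains to consider $y\ge1$. We have $|D|\ge1/2$ on $[-1/2,1/2]$, so that \eqref{window}
and \eqref{resolution} give
\[
\frac12\sum_k\frac{|w_k|}{x_k^2+1/4}=u(i/2)\ge\frac{\sqrt2-1}{2\sqrt{1+4h^2}}\ge\frac15 .
\]
By the Cauchy--Schwarz inequality $(x_k-t^*)^2\le5(x_k^2+1/4)$, and therefore
$(x_k-t^*)^2+y^2\le9y^2(x_k^2+1/4)$ for $y\ge1$. Hence
\[
\int_1^\infty u(t^*+iy)\frac{\dd y}y\ge\int_1^\infty\frac{2\dd y}{45y^2}>\frac1{25}.
\]
Since $|D(t^*)|=\rho(t^*)$, this bound, \eqref{low_part} and \eqref{vertical} prove
\eqref{lower_l}. \qed

\medskip
For the mean of $L$ we need an averaged form of Lemma \ref{lem_weak}. The extremal pair in its
proof is known from optimal transport with Coulomb cost on the line \cite{CFK}.

\begin{lemma}\label{lem_mean}
For each $0<\kappa<1$ there exists $K\ge2$, depending only on $\kappa$, such that if
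$|D(z)|\le u(z)/K$ then
\begin{equation}\label{reciprocal}
\int_{t-Ky}^{t+Ky}\frac{P_y(t-\xi)}{|D(\xi)|}\dd\xi\ge\frac{2\kappa}{\pi u(z)} .
\end{equation}
\end{lemma}

\pf{Lemma \ref{lem_mean}}
Scale the weights and add the same real constant to $F$ and $G$ so that $F(z)+G(z)=2i$. Then
$u(z)=2$, and $F(z)$ and $G(z)$ are within $1/K$ of $i$. For an interval $B$, Harnack's
inequality bounds the gradient of $\omega(\cdot,B)$ by $2$ at heights of at least $1/2$. So
$\omega(F(z),B)$ and $\omega(G(z),B)$ are at least $\omega(i,B)-2/K$. The complement of
$W:=[t-Ky,t+Ky]$ has harmonic measure at most $1/K$ at $z$, and \eqref{boole} gives
\[
\omega\big(z,\{\xi\in W:F(\xi)\in B,\ G(\xi)\in B\}\big)\ge\big(2\omega(i,B)-1-5/K\big)_+ .
\]
For real $X$ and $Y$,
\begin{equation}\label{layers}
\frac1{|X-Y|}=\iint_{p<q}\mathbf 1_{(p,q)}(X)\,\mathbf 1_{(p,q)}(Y)\,
\frac{2\dd p\dd q}{(q-p)^3}.
\end{equation}
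By Tonelli's theorem, the left side of \eqref{reciprocal} is at least
\[
A_K:=\iint_{p<q}\big(2\omega(i,(p,q))-1-5/K\big)_+\,\frac{2\dd p\dd q}{(q-p)^3}.
\]
To find the limit of $A_K$, let $\phi$ be uniformly distributed on $\mathbb R/\pi\mathbb Z$,
$X=\tan\phi$ and $Y=\tan(\phi+\pi/2)$. The event $X\in B$ is an arc of relative length
$\omega(i,B)$, and $Y\in B$ is the opposite arc. Both occur with probability
$(2\omega(i,B)-1)_+$. By \eqref{layers} and monotone convergence, $A_K$ tends to the mean of
$1/|X-Y|=|\sin\phi\cos\phi|$, which is $1/\pi$. We take $K$ with $A_K\ge\kappa/\pi$. \qed

\pf{Theorem \ref{thm_main}}
We use only \eqref{nopoles} and \eqref{resolution}. An increasing affine change of variable
preserves these conditions, the values of $L$ and the ratio $|J|/h$, so we may assume that
$J=[-1,1]$, with arbitrary real nodes. If $h>1/8$ then the right side of \eqref{bound_max} is
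negative. Otherwise we apply \eqref{lower_l} with $\rho(t)=1-|t|$. Since
$\log a+1/(25a)\ge1-\log25$ for all $a>0$,
\[
\frac\pi2\Lambda_J\ge\log\frac2h-\frac94-\log50>\log\frac2h-2\pi,
\]
and this is \eqref{bound_max}.

To prove \eqref{bound_mean}, choose $\kappa\in(0,1)$ with $4\kappa^2/\pi^2>c$ and take $K$ from
Lemma \ref{lem_mean}. There exists $K'\ge1$, depending only on $\kappa$ and $K$, such that
\begin{equation}\label{kernel}
\frac1{|v|+K}\ge\kappa\int_{\mathbb R}\frac{P_1(v-s)}{|s|+K'}\dd s
\qquad\text{for all }v\in\mathbb R .
\end{equation}
Indeed, for $K'=1$ the integral is asymptotic to $1/|v|$ as $|v|\to\infty$. So \eqref{kernel}
holds for all $K'\ge1$ when $|v|$ exceeds some $v_0$, and $K'=v_0+K$ takes care of the other
$v$.

Let $y:=Kh$, $U(s):=u(s+iy)$ and $J':=[-1+Ky,1-Ky]$, for $h<1/K^2$. If $|\xi-t|\le Ky$, then
\eqref{kernel} with $v=(t-x_k)/y$ yields
\[
S(\xi)\ge\sum_k\frac{|w_k|}{|t-x_k|+Ky}\ge\frac\kappa\pi\int_{J'}\frac{U(s)\dd s}{|t-s|+K'y}.
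\]
By \eqref{resolution}, Lemma \ref{lem_mean} applies at $t+iy$ for all $t\in J'$. Therefore
\[
\int_JL\ge\int_{J'}\int_{t-Ky}^{t+Ky}P_y(t-\xi)\frac{S(\xi)}{|D(\xi)|}\dd\xi\dd t
\ge\frac{2\kappa^2}{\pi^2}\int_{J'}\int_{J'}\frac{U(s)}{U(t)}\,\frac{\dd s\dd t}{|t-s|+K'y}.
\]
We symmetrize, in the spirit of \cite{ES}. Since $U(s)/U(t)+U(t)/U(s)\ge2$, the last double
integral is at least
\[
\int_{J'}\int_{J'}\frac{\dd s\dd t}{|t-s|+K'y}=(2+o(1))\,|J|\log\frac{|J|}h
\qquad\text{as }h\to0 .
\]
The term $o(1)$ depends only on $h$, $K$ and $K'$, and \eqref{bound_mean} follows. \qed

\pf{Theorem \ref{thm_sharp}}
V\'ertesi \cite{Vertesi} proved that the least Lebesgue constant of polynomial interpolation
at $d+1$ nodes in $[-1,1]$ is $\frac2\pi(\log d+\gamma+\log\frac4\pi)+o(1)$. This gives the
upper bound. With Theorem \ref{thm_main}, it also shows that
$C^*:=\liminf(\frac\pi2\Lambda_d^*-\log d)$ is finite. Take a sequence of degrees $d\to\infty$
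and formulas exact for degree $d$ along which $\frac\pi2\Lambda_{[-1,1]}-\log d\to C^*$. We must
show that $C^*\ge\gamma+\log\frac4\pi$.

Fix $0<\alpha<1$. Apply Lemma \ref{lem_concave} with $h=3/d$ and $\rho(t)=(1-t^2)^\alpha$, and
call the minimum point $t_d$. For $a=1-|t_d|$ we have $\rho(t_d)\le(2a)^\alpha$, and
\eqref{lower_l} shows that $\log a+(2a)^{-\alpha}/25$ is bounded above. Hence
$1-|t_d|\ge a_0$ for some $a_0>0$. Passing to a subsequence, we assume that
$t_d\to t_0\in(-1,1)$, and we put $\sigma:=\sqrt{1-t_0^2}$. Fix $K\ge3$ and $0<b\le a_0$. By
\eqref{vertical}, for large $d$,
\[
\frac\pi2L(t_d)=\int_0^\infty\frac{u(t_d+iy)}{\rho(t_d)}\frac{\dd y}y=V_1+V_2+V_3 ,
\]
where $V_1$, $V_2$ and $V_3$ are the integrals over $(0,K/d)$, $(K/d,b)$ and $(b,\infty)$.

To estimate $V_1$, fix $s>0$ and let $z_d:=t_d+is/d$. For $0\le\tau\le d^{-1/2}$, the map
$\chi_\tau(\xi):=(\xi+\tau)/(1+\tau)$ sends $[-1,1]$ into itself. Write
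$\arccos\chi_\tau(z_d)=\phi_\tau-i\psi_\tau$, with $\phi_\tau$ and $\psi_\tau$ real. Near
$t_0$ the function $\arccos$ is analytic and real on the real axis, and its derivative at
$t_0$ is $-1/\sigma$. It follows that, uniformly in $\tau$,
\[
d\,\psi_\tau\to\frac s\sigma\qquad\text{and}\qquad
\frac{\partial\phi_\tau}{\partial\tau}\to-\frac{1-t_0}\sigma\ne0 .
\]
Thus $d\,\phi_\tau$ sweeps an interval with length of order $\sqrt d$, and for large $d$ we can
choose $\tau$ with $\cos(d\,\phi_\tau)=0$. The polynomial $T:=T_d\circ\chi_\tau$ is bounded by
one on $[-1,1]$, and $T(z_d)=\pm i\sinh(d\,\psi_\tau)$. Lemma \ref{lem_poly} and
\eqref{moments} give $|\re D(z_d)|\le u(z_d)/\sinh(d\,\psi_\tau)$, so that
$u(z_d)\ge M(z_d)\tanh(d\,\psi_\tau)$. By \eqref{lower_m} and Fatou's lemma,
\begin{equation}\label{v1}
\liminf V_1\ge\int_0^K\tanh\frac s\sigma\,\frac{\dd s}s=\int_0^{K/\sigma}\frac{\tanh s}s\dd s .
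\end{equation}

For $V_2$, integration of \eqref{lower_u} yields
\begin{equation}\label{v2}
V_2\ge\log\frac{bd}K-4\sqrt{\frac b{a_0}}-\frac9{4K^2}.
\end{equation}

For $V_3$, let $y_d:=d^{-1/2}$. By \eqref{lower_u}, $\liminf u(\xi+iy_d)\ge\rho(\xi)$ for each
$\xi\in(-1,1)$. For $y>y_d$, the function $u(\cdot+iy)$ is the convolution of $P_{y-y_d}$ with
$u(\cdot+iy_d)$, and Fatou's lemma gives
\[
\liminf V_3\ge\int_{-1}^1\frac{\rho(\xi)}{\rho(t_0)}\,H(\xi-t_0)\dd\xi ,
\]
where
\[
H(v):=\int_b^\infty P_y(v)\frac{\dd y}y=\frac{\arctan(|v|/b)}{\pi|v|}\le\frac1{2|v|}.
\]
The function $\Phi(X):=\int_0^Xv^{-1}\arctan v\dd v$ satisfies
$\Phi(X)=\Phi(1/X)+\frac\pi2\log X\ge\frac\pi2\log X$. Hence
$\int_{-1}^1H(\xi-t_0)\dd\xi\ge\log(\sigma/b)$. On each side of $t_0$, write
$\xi=t_0+v(\pm1-t_0)$ with $0<v<1$. Then $1-\xi^2\ge(1-v)(1-t_0^2)$, and so
$\rho(\xi)/\rho(t_0)\ge1+\alpha\log(1-v)$. Since $\int_0^1v^{-1}\log(1-v)\dd v=-\pi^2/6$, we
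obtain
\begin{equation}\label{v3}
\liminf V_3\ge\log\frac\sigma b-\frac{\pi^2\alpha}6 .
\end{equation}

Adding \eqref{v1}--\eqref{v3}, we find that
\[
C^*\ge\int_0^{K/\sigma}\frac{\tanh s}s\dd s-\log\frac K\sigma
-4\sqrt{\frac b{a_0}}-\frac9{4K^2}-\frac{\pi^2\alpha}6 .
\]
As $K\to\infty$, integration by parts shows that the first two terms together tend to the
classical integral
\[
-\int_0^\infty\frac{\log s}{\cosh^2s}\dd s=\gamma+\log\frac4\pi .
\]
Letting also $b\to0$, we get $C^*\ge\gamma+\log\frac4\pi-\pi^2\alpha/6$. As $\alpha$ was
arbitrary, the theorem is proved. \qed

\end{document}
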